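\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\omu}{\overline{\mu}}
\newcommand{\onu}{\overline{\nu}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\HB}{\mathcal{H}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\begin{document}

\title{Polynomial Mixing of Markov Chains for Cost Matrix Generation with Min/Max Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cost matrices for scheduling experiments can be drawn by a random walk on
integer matrices with given row sums, column sums and bounds on each entry.
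Canon, El Sayah and H\'eam studied the ergodicity of this walk, but could only
estimate its speed by simulation. We prove that, for $n\times m$ matrices with
arbitrary sums and arbitrary bounds that allow at least two values in each cell,
the relaxation time is between $W^2/(768nm)$ and $O(n^8m^7W^2)$, where $W$ is the
largest range of an entry. The upper bound extends to log-concave cell weights
and to staircase patterns of fixed cells. We also prove that the heat-bath
version of the walk mixes in time polynomial in $n$, $m$ and $\log W$ for a
class of constraints that includes global bounds and bounds proportional to a
rank-one matrix.
\end{abstract}

\section{Introduction}

A simulation of scheduling heuristics is only meaningful if the distribution of
its instances is known. For $n$ tasks and $m$ machines, an instance is an
$n\times m$ matrix of costs. Canon, El Sayah and H\'eam~\cite{CEH} control its
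heterogeneity by prescribing the sum of each row and column, as well as a minimum
and a maximum for each cost. They then shuffle the matrix by repeatedly adding
$\pm1$ to the entries of a random $2\times2$ submatrix. Their main theorem states
that this Markov Chain is symmetric and ergodic, so that it converges to the
uniform distribution.

Ergodicity does not say when the shuffling may be stopped, and the question is a
real one: with suitable fixed cells, the same chain is ergodic and exponentially
slow~\cite{BBR}. Our contribution is to replace ergodicity by polynomial bounds
on the mixing time. We make no assumption on the dimensions or on the sums. Let
$W$ be the largest difference between two feasible values of one entry; it is at
most the total cost $N$.
\begin{enumerate}
\item If the minimum is smaller than the maximum in every cell, or more generally
if the fixed cells form a staircase, the relaxation time of the chain is
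$O(n^8m^7W^2)$ and at least $W^2/(768nm)$ (Theorem~\ref{thm:main}). It is thus
determined on every such instance, up to a polynomial in $n$ and $m$. The upper
bound has a version for all log-concave cell weights
(Theorem~\ref{thm:weights}).
\item For moves of arbitrary amplitude, the factor $W^2$ becomes a power of
$\log W$ when the widths of the constraints are monotone up to a constant factor
(Theorem~\ref{thm:heat}). This covers global bounds and the proportional bounds
of~\cite{CEH}. It is false for arbitrary widths.
\end{enumerate}

Section~\ref{sec:chains} defines the chain and states the first two theorems.
Section~\ref{sec:couplings} builds couplings of tables that differ along a single
cycle. Section~\ref{sec:convergence} turns these cycles into moves of the chain
and proves both theorems. Large moves are treated in Section~\ref{sec:heat}.

\section{Related Work}

The walk on unconstrained tables is due to Diaconis and Gangolli~\cite{DG}.
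Rapallo and Yoshida~\cite{RY} proved that its moves connect bounded tables
without fixed cells. Its mixing time was bounded for two rows~\cite{Hernek} and
for large sums~\cite{CGY}. The heat-bath version was analyzed for two rows by
Dyer and Greenhill~\cite{DyG}, and then for a constant number of
rows~\cite{CDGJM}. These mixing bounds concern tables without constraints.

For binary matrices, Fu, Qin and Wang~\cite{FQW} recently proved rapid mixing
for all sums, which settles the bipartite Kannan--Tetali--Vempala conjecture.
Their relaxation time $O(n^2m^2)$ is optimal in the worst case, and better than
ours in that setting. They name integer tables as a next target. On the negative
side, Bez\'akov\'a, Bhatnagar and Randall~\cite{BBR} and Dyer, Jerrum and
M\"uller~\cite{DJM} give exponential lower bounds for some patterns of fixed
cells.

Other algorithms are available for bounded tables. Approximate counting was
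achieved for a constant number of rows in~\cite{CDR}. In 2026, OpenAI gave a
polynomial approximation scheme for all bounded tables and an exact sampler for
unconstrained ones~\cite{OAI1,OAI2}, and Chen and Liu~\cite{CL} treated
log-concave cell weights. These results show that the counting and sampling
problems are tractable. They are not statements about the $2\times2$ chains, for
which we know of no earlier polynomial bound under general min/max constraints.

Several ingredients of our proof come from earlier work. Lemma~\ref{lm:three}
is related to the log-concavity theorem of Leake and Mohammadi Yekta~\cite{LM},
which contains its unweighted case $s=t$ and also uses pairs of tables and a
central symmetry. The induction in Lemma~\ref{lm:star} is that of Feder and
Mihail~\cite{FM}. Lemma~\ref{lm:segments} is a quadratic form of the
complementary encoding of Jerrum and Sinclair~\cite{JS}. Bounding a variance
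through transports between conditional distributions is a known strategy, see
\cite{CFJ,CVY,OAI3}. Finally, the mountain climbing argument of
Lemma~\ref{lm:climb} was brought to switch chains in~\cite{DJM}; see
also~\cite{AK}. Here the heights are chosen anew for each cycle, and the argument
is applied to a coupling, since the classical encoding does not carry over
directly to uniform integer tables.

\section{Markov Chains on Constrained Tables}\label{sec:chains}

Throughout, $n,m\ge2$ and all constants in $O(\cdot)$ are absolute.

\subsection{Contingency Tables}

Let $\omu\in\mathbb N^n$ and $\onu\in\mathbb N^m$ have the same sum $N$, and let
$A\le B$ be $n\times m$ matrices over $\mathbb N$. We denote by $\Omega$ the set
of integer matrices $X$ with row sums $\omu$, column sums $\onu$ and
$A\le X\le B$. Its elements are called \emph{tables}. In the theorems we assume
that $|\Omega|\ge2$, and we set
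\[
W=\max_{e}\ \max_{X,Y\in\Omega}|X(e)-Y(e)|,
\]
where $e=(i,j)$ ranges over the cells. The \emph{width} of $e$ is $B(e)-A(e)$.

\begin{definition}
A cell is \emph{free} if its width is positive, and \emph{fixed} otherwise. The
constraints are \emph{nested} if the sets $\{j\mid (i,j)\text{ is free}\}$, for
$1\le i\le n$, are totally ordered by inclusion.
\end{definition}

In particular, the constraints are nested when every cell is free. Some
hypothesis on fixed cells is needed even for ergodicity, although none appears in
the statement of~\cite{CEH}. For instance, let $n=m=3$, let all sums be $1$, and
fix the diagonal to $0$. Then $\Omega$ consists of
\[
\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}0&0&1\\1&0&0\\0&1&0\end{pmatrix},
\]
and no $2\times2$ move is possible.

\subsection{Markov Chains}

For rows $i_0\ne i_1$ and columns $j_0\ne j_1$, the associated \emph{basic move}
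is the matrix with $1$ at $(i_0,j_0)$ and $(i_1,j_1)$, with $-1$ at $(i_0,j_1)$
and $(i_1,j_0)$, and with $0$ elsewhere. Two tables are \emph{adjacent} if they
differ by a basic move. The chain $\MC$ of~\cite{CEH} picks $(i_0,j_0,i_1,j_1)$
uniformly and adds the move if the result is in $\Omega$; otherwise it stays in
place. Each adjacent table is reached with probability $2/(n(n-1)m(m-1))$.

For a chain $P$ that is reversible with respect to $\pi$, let
\[
\mathcal E_P(f)=\frac12\sum_{X,Y}\pi(X)P(X,Y)(f(X)-f(Y))^2 .
\]
The relaxation time $\trel(P)$ is the supremum of $\Var_\pi(f)/\mathcal E_P(f)$
over nonconstant $f$. It equals $1/(1-\lambda_2)$, where $\lambda_2$ is the second
largest eigenvalue. If $\pi$ is uniform and all eigenvalues but the first have
modulus at most $1-1/t$, then the mixing time in total variation
satisfies~\cite[Chapter~12]{LPW}
\begin{equation}\label{eq:mix}
\tmix(\varepsilon)\le\big\lceil t\log(|\Omega|/\varepsilon)\big\rceil
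\le\big\lceil t\,\big(nm\log(W+1)+\log(1/\varepsilon)\big)\big\rceil .
\end{equation}

\begin{theorem}\label{thm:main}
If the constraints are nested, then $\MC$ is ergodic and
\[
\frac{W^2}{768\,nm}\le\trel(\MC)=O(n^8m^7W^2).
\]
Moreover,
$\tmix(\varepsilon)=O\big(n^8m^7W^2\,(nm\log(W+1)+\log(1/\varepsilon))\big)$.
\end{theorem}

We prove the upper bound for weighted tables. A function
$w_e:\mathbb Z\to[0,\infty)$ is \emph{log-concave} if its support is a finite,
possibly empty, interval and $w_e(k)^2\ge w_e(k-1)w_e(k+1)$ for all $k$. Given
such a function for each cell, let $w(X)=\prod_ew_e(X(e))$. For a distribution
$\pi$ on $\Omega$, let
\[
D(f)=\sum_{\{X,Y\}\text{ adjacent}}\min\{\pi(X),\pi(Y)\}\,(f(X)-f(Y))^2 .
\]

\begin{theorem}\label{thm:weights}
Assume that the constraints are nested. For each cell $e$, let $w_e$ be
log-concave with support $[A(e),B(e)]$, and let $\kappa\ge1$ be such that all
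ratios of consecutive positive values are in $[1/\kappa,\kappa]$. Let $\pi$ be
proportional to $w$ on $\Omega$. Then, for every $f:\Omega\to\mathbb R$,
\[
\Var_\pi(f)\le O(\kappa^{20}n^6m^5W^2)\,D(f).
\]
Hence the Metropolis chain for $\pi$ with proposal $\MC$ has relaxation time
$O(\kappa^{20}n^8m^7W^2)$.
\end{theorem}

The proof of Theorem~\ref{thm:weights} rests on Lemmas~\ref{lm:segments}
and~\ref{lm:climb}.

\section{Couplings of Contingency Tables}\label{sec:couplings}

In this section the weights are arbitrary log-concave functions, and nestedness
is not used.

\subsection{Tables as Flows}

Let $V$ be the vertex set of the complete bipartite graph on the rows and the
columns. Its edges are the cells. For a row $i$ and a column $j$, set
$X(i\to j)=X(i,j)$ and $X(j\to i)=-X(i,j)$. The \emph{star} of $X$ at $u\in V$ is
the vector $(X(u\to v))_v$, and $\partial X(u)$ is the sum of its coordinates.
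Prescribing the row and column sums amounts to prescribing
$\partial X\in\mathbb Z^V$. Let
\[
Z(b)=\sum_{\partial X=b}w(X).
\]
If $Z(b)>0$, let $\pi_b$ be the distribution proportional to $w$ on
$\{X\mid\partial X=b\}$.

We write $[ij]$ for the matrix whose only nonzero entry is a $1$ at $(i,j)$, and
we set $[ji]=-[ij]$. Thus $\partial[uv]=\one_u-\one_v$ for each arc $u\to v$.
Paths and cycles are directed and simple, cycles have length at least four, and
both are identified with the sum of their arcs. For example, the cycles of length
four are the basic moves.

We often use the classical \emph{flow decomposition}. An integer matrix $Y$ is a
sum, without cancellation in any cell, of cycles and of $\|\partial Y\|_1/2$
paths, each going from a vertex where $\partial Y>0$ to a vertex where
$\partial Y<0$. If $Y=X'-X$, adding some of these terms to $X$ gives a matrix
that lies entrywise between $X$ and $X'$.

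\begin{lemma}\label{lm:three}
Let $a\in V$ and $s,t\in V\setminus\{a\}$, possibly with $s=t$. Set
$\alpha=\one_a-\one_s$ and $\beta=\one_a-\one_t$. For every $c\in\mathbb Z^V$,
\[
Z(c)\,Z(c+\alpha+\beta)\le Z(c+\alpha)\,Z(c+\beta).
\]
\end{lemma}

\begin{proof}
Fix $n,m,a,s,t$. Call $K\ge0$ \emph{valid} if the inequality holds, for all
log-concave weights and all $c$, when its right side is multiplied by $K$.

We first show that a valid constant exists. Let $X$ and $Y$ have positive weight,
with $\partial X=c$ and $\partial Y=c+\alpha+\beta$. A flow decomposition of $Y-X$
contains a path $\gamma$ from $a$ to $s$. Then $\partial(X+\gamma)=c+\alpha$ and
$\partial(Y-\gamma)=c+\beta$, and log-concavity gives
$w(X)w(Y)\le w(X+\gamma)w(Y-\gamma)$. The pair $(X,Y)$ is determined by
$(X+\gamma,Y-\gamma,\gamma)$. So the number of paths from $a$ to $s$ is valid.

Let $K$ be the least valid constant. For an integer matrix $S$ with
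$\partial S=2c+\alpha+\beta$, the weights $k\mapsto w_e(k)w_e(S(e)-k)$ are
log-concave. Let $Z_S$ be the corresponding function $Z$. The involution
$X\mapsto S-X$ shows that $Z_S(c)=Z_S(c+\alpha+\beta)$ and
$Z_S(c+\alpha)=Z_S(c+\beta)$. As $K$ is valid, $Z_S(c)^2\le K\,Z_S(c+\alpha)^2$.
Grouping pairs of matrices according to their sum, we obtain
\[
Z(c)Z(c+\alpha+\beta)=\sum_SZ_S(c)\le\sqrt K\sum_SZ_S(c+\alpha)
=\sqrt K\,Z(c+\alpha)Z(c+\beta).
\]
Hence $\sqrt K$ is valid. Therefore $K\le\sqrt K$, that is, $K\le1$.
\end{proof}

\begin{lemma}\label{lm:star}
Assume that $Z(b)>0$.
\begin{enumerate}
\item Under $\pi_b$, the distribution of each entry is log-concave.
\item Let $b'=b+\one_a-\one_t$, with $a\ne t$ and $Z(b')>0$. The stars at $a$
under $\pi_b$ and $\pi_{b'}$ can be coupled so that the second is obtained from
the first by adding $1$ to one coordinate.
\end{enumerate}
\end{lemma}

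\begin{proof}
Consider a cell with endpoints $a$ and $v$, and let $\alpha=\one_a-\one_v$. Let
$h(k)$ be the weight of this cell when $X(a\to v)=k$. Let $Z^\circ$ be the
function $Z$ obtained when the weight of this cell is replaced by the indicator
of $\{0\}$. Then
\[
p_k:=\pi_b\big(X(a\to v)=k\big)=h(k)\,Z^\circ(b-k\alpha)/Z(b).
\]
Lemma~\ref{lm:three} with $s=t=v$ gives $p_k^2\ge p_{k-1}p_{k+1}$. If $X$ and $Y$
are in the support of $\pi_b$ and $X(a\to v)<Y(a\to v)$, adding to $X$ a suitable
cycle of a flow decomposition of $Y-X$ increases $X(a\to v)$ by one. So the
support $I$ of $p$ is an interval, which proves the first claim.

For the second claim, define $p'$ and $I'$ in the same way from $\pi_{b'}$.
Lemma~\ref{lm:three}, applied to $Z^\circ$ at $c=b-(k+1)\alpha$, gives
$p_{k+1}p'_k\le p_kp'_{k+1}$. Let $X$ and $X'$ be in the supports of $\pi_b$ and
$\pi_{b'}$. A flow decomposition of $X'-X$ contains a path $\gamma$ from $a$ to
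$t$. Then $X+\gamma$ is in the support of $\pi_{b'}$, $X'-\gamma$ is in that of
$\pi_b$, and $\gamma(a\to v)\ge0$. Thus $\max I\le\max I'$ and
$\min I\le\min I'$. It follows that $p'_k/p_k\in[0,\infty]$ is nondecreasing on
$I\cup I'$. Therefore
\begin{equation}\label{eq:one}
\pi_{b'}(F)\ge\pi_b(F)\quad\text{for every event }F=\{X(a\to v)\ge k\}.
\end{equation}

We now prove that $\pi_{b'}(U)\ge\pi_b(U)$ for every increasing event $U$ of the
star at $a$. We use induction on the total size of the supports of the weights.
If the star is constant under $\pi_b$, then \eqref{eq:one} suffices. Otherwise,
consider the events $F$ of \eqref{eq:one}, over all $v$ and $k$, such that
$0<\pi_b(F)<1$. Since $\partial X(a)$ is prescribed, the sum of their indicators
is constant under $\pi_b$. So one of them has nonnegative covariance with $U$,
which means that $\pi_b(U\mid F)\ge\pi_b(U\mid F^c)$. Conditioning on $F$ or on
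$F^c$ restricts one weight to a smaller interval. By induction, and then
by~\eqref{eq:one},
\[
\pi_{b'}(U)\ge\pi_{b'}(F)\,\pi_b(U\mid F)+\pi_{b'}(F^c)\,\pi_b(U\mid F^c)
\ge\pi_b(U).
\]
(If $\pi_{b'}(F^c)=0$, the induction hypothesis is only needed for $F$.)

By Strassen's theorem~\cite{Strassen}, these inequalities give a coupling in
which the second star is coordinatewise at least the first. Both stars are
integer vectors and their sums differ by one, so the claim follows.
\end{proof}

\subsection{Coupling Along a Cycle}

\begin{lemma}\label{lm:path}
Let $b'=b+\one_a-\one_t$, with $a\ne t$ and $Z(b)Z(b')>0$. There is a coupling
$(X,X')$ of $\pi_b$ and $\pi_{b'}$ such that $X'-X$ is a path from $a$ to $t$.
\end{lemma}

\begin{proof}
We draw both matrices star by star, starting from $v_0=a$. Before step $r\ge0$,
we have distinct vertices $v_0,\dots,v_r$. The entries of $X$ and $X'$ have been
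drawn in all the cells incident to $v_0,\dots,v_{r-1}$, and on these cells
\[
X'-X=[v_0v_1]+\dots+[v_{r-1}v_r].
\]
Replace the weights of these cells by the indicator of $\{0\}$. For the new
weights, the conditional distributions of the remaining entries of $X$ and $X'$
are $\pi_c$ and $\pi_{c+\one_{v_r}-\one_t}$ for some $c$.

If $v_r=t$, these distributions are equal. We draw the same remaining entries in
both matrices and stop. Otherwise, we draw the remaining entries of the two stars
at $v_r$ with a coupling given by Lemma~\ref{lm:star}. They differ by one arc
$[v_rv_{r+1}]$. Its cell had not been drawn before, so $v_{r+1}$ is a new vertex.
Hence the process stops. Each matrix is drawn from its own successive conditional
distributions, so the marginals are $\pi_b$ and $\pi_{b'}$.
\end{proof}

A \emph{segment} of a cycle $C$ is a path made of consecutive arcs of $C$; it is
neither empty nor the whole cycle. If $\sigma$ is a segment, so is $C-\sigma$.
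For a function $\varphi$ on integer matrices, let
$\|\varphi\|_w^2=\sum_Mw(M)\varphi(M)^2$, with no condition on $\partial M$. The
next lemma controls all the matrices obtained by applying part of a random cycle.

\begin{lemma}\label{lm:segments}
Fix $b$ and a cell $e=(i,j)$. Let $z_k$ be the total weight of the matrices with
$\partial X=b$ and $X(e)=k$, and assume that $z_kz_{k+1}>0$. There is a coupling
$(X,X')$ of $\pi_b(\cdot\mid X(e)=k)$ and $\pi_b(\cdot\mid X(e)=k+1)$ such that
$C=X'-X$ is a cycle and, for all nonnegative functions $\varphi$ and $\psi$,
\[
\E\sum_{\sigma\text{ segment of }C}\varphi(X+\sigma)\,\psi(X'-\sigma)
\le\frac{\|\varphi\|_w\|\psi\|_w}{\sqrt{z_kz_{k+1}}}.
\]
\end{lemma}

\begin{proof}
Set $X(e)=k$ and $X'(e)=k+1$. Apply the construction of Lemma~\ref{lm:path} to
the other cells, with $a=j$ and $t=i$. It gives a path $j=v_0,\dots,v_\ell=i$
that avoids $e$, and the arc $i\to j$ closes it into a cycle $C$.

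Consider an outcome $\omega=(X,X')$ of positive probability. For $r<\ell$, let
$q_r$ be the conditional probability of choosing $v_{r+1}$, given the history
before step $r$ and the entries of $X$ drawn at step $r$. Define $q'_r$ likewise,
with the entries of $X'$ drawn at step $r$. By the chain rule,
\[
\Prob(\omega)=\frac{w(X)}{z_k}\prod_rq_r=\frac{w(X')}{z_{k+1}}\prod_rq'_r .
\]
For a segment $\sigma$, let $Q(\omega,\sigma)$ be the product, over $r<\ell$, of
$q'_r$ if the arc $v_r\to v_{r+1}$ is in $\sigma$, and of $q_r$ if it is not. We
have $X'-\sigma=X+(C-\sigma)$ and, cell by cell,
$w(X)w(X')=w(X+\sigma)w(X'-\sigma)$. Multiplying the two expressions of
$\Prob(\omega)$ gives
\begin{equation}\label{eq:square}
z_kz_{k+1}\,\Prob(\omega)^2
=\big(w(X+\sigma)\,Q(\omega,\sigma)\big)\big(w(X'-\sigma)\,Q(\omega,C-\sigma)\big).
\end{equation}

We claim that, for every matrix $M$,
\begin{equation}\label{eq:decode}
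\sum_{(\omega,\sigma)\,:\,X+\sigma=M}Q(\omega,\sigma)\le1 .
\end{equation}
To see this, we describe a random procedure that reads $M$ and returns each pair
in the sum with probability $Q(\omega,\sigma)$. The first vertex $u$ and the last
vertex $u'$ of $\sigma$ are known, because $\partial M-b=\one_u-\one_{u'}$. The
arc $i\to j$, which enters $v_0$, is in $\sigma$ if and only if $M(e)=k+1$.

Suppose that the history before step $r$ has been rebuilt and that $v_r\ne i$.
The arc leaving $v_r$ is in $\sigma$ if and only if either $v_r=u$, or the arc
entering $v_r$ is in $\sigma$ and $v_r\ne u'$. So the procedure knows whether
this arc is in $\sigma$ before it knows its head. Moreover, this is the only arc
of $C$ among the cells drawn at step $r$. On these cells, $M$ therefore equals
$X'$ if the arc is in $\sigma$, and $X$ otherwise. The procedure draws $v_{r+1}$
from the conditional distribution that defines $q'_r$ in the first case, and
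$q_r$ in the second. It fails if the conditioning event has probability zero. The
choice of $v_{r+1}$ determines both stars, hence the next history. When $v_r=i$,
the remaining entries of $X$ and $X'$ are those of $M$. This
proves~\eqref{eq:decode}.

By \eqref{eq:square} and the Cauchy--Schwarz inequality, $z_kz_{k+1}$ times the
square of the expectation in the statement is at most
\[
\sum_{\omega,\sigma}w(X+\sigma)\varphi(X+\sigma)^2Q(\omega,\sigma)\ \cdot\
\sum_{\omega,\sigma}w(X'-\sigma)\psi(X'-\sigma)^2Q(\omega,C-\sigma).
\]
By \eqref{eq:decode}, the first sum is at most $\|\varphi\|_w^2$. After the
substitution $\sigma\mapsto C-\sigma$, the second is at most $\|\psi\|_w^2$ for
the same reason.
\end{proof}

\section{Convergence of the Markov Chain}\label{sec:convergence}

From now on the constraints are nested. We order the columns so that, in each
row, the free cells come first.

\subsection{From Cycles to Basic Moves}

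\begin{lemma}\label{lm:connect}
Any $X,Y\in\Omega$ are joined in $\Omega$ by at most $\|X-Y\|_1/2$ basic moves,
which only use rows and columns in which $X$ and $Y$ differ.
\end{lemma}

\begin{proof}
By flow decomposition, it suffices to show that $\ell-1$ moves are enough when
$Y-X$ is a cycle $C$ with $\ell$ rows. This is clear for $\ell=2$. Let $\ell\ge3$.
The cells of $C$ are free, so a row of $C$ with the most free cells is free in all
the columns of $C$. Hence $C$ has a free chord $e$, and $X(e)$ can be changed by
one in at least one direction. The chord splits $C$ as $C_1+C_2$, where the cycle
$C_1$ uses $e$ in that direction and the cycle $C_2$ in the other. Then
$X+C_1\in\Omega$. The two cycles have $\ell_1,\ell_2\ge2$ rows with
$\ell_1+\ell_2=\ell+1$, and we conclude by induction.
\end{proof}

To use Lemma~\ref{lm:segments}, we need to apply a cycle gradually, in such a way
that both $X+\sigma$ and $X'-\sigma$ stay close to $\Omega$. The next definition
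makes this precise.

\begin{definition}
A \emph{transfer} from a row $p$ to a row $q\ne p$ is a matrix $[pj]+[jq]$, where
$j$ is a column. A matrix is \emph{short} if it is a transfer, or the sum of two
transfers with a row in common.

For $f:\Omega\to\mathbb R$ and an integer matrix $M$, let $\varphi_f(M)$ be the
maximum of $|f(Y)-f(Y')|$ over the adjacent tables $Y,Y'$ such that $Y-M$ and
$Y'-M$ have entries in $\{-1,0,1\}$ and vanish outside a common submatrix with at
most four rows and four columns. It is $0$ if there are no such tables.
\end{definition}

The opposite of a transfer is a transfer. There are at most $n^2m$ transfers,
and at most $n^2m(1+4nm)\le5n^3m^2$ short matrices.

\begin{lemma}\label{lm:climb}
Let $X,X'\in\Omega$ be such that $C=X'-X$ is a cycle, and let $j_0$ be the
leftmost column of $C$. Call a segment $\sigma$ \emph{good} if $X'-\sigma=Y+U$,
where $U$ is short and $Y\in\Omega$ satisfies $Y(e)\in\{X(e),X'(e)\}$ for every
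cell $e$ of the columns $1,\dots,j_0$. Then
\[
|f(X')-f(X)|\le8\sum_{\sigma\text{ good}}\varphi_f(X+\sigma).
\]
\end{lemma}

\begin{proof}
Let $L$ be the number of rows of $C$. If $L=2$, let $\sigma$ be the transfer of
$C$ in column $j_0$. It is good, with $Y=X$, and
$\varphi_f(X+\sigma)\ge|f(X')-f(X)|$. Assume now that $L\ge3$.

\emph{Step 1: ordering the rows.} For each free cell $e$, choose two consecutive
integers of $[A(e),B(e)]$ that include $X(e)$ and $X'(e)$. We call them the
\emph{low} and the \emph{high} value of $e$. The \emph{cube} is the set of
matrices that take one of these values in each free cell and agree with $X$ in
the fixed cells. It contains $X+\sigma$ for every segment $\sigma$.

Give the label $1/2$ to the cells of $C$. Give any other free cell the label $0$
if $X$ is low there, and $1$ if it is high. The \emph{word} of a row of $C$ is the
sequence of the labels of its free cells in the columns $j>j_0$, read from left to
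right. Every word contains $1/2$, since the row has two cells in $C$ and at most
one of them is in column $j_0$. Order the rows of $C$ by the dictionary order of
their words, breaking ties arbitrarily, and denote this order by $\succ$.

Let $\sigma$ be a segment from a row $p$ to a row $q$. We claim that
\begin{equation}\label{eq:repair}
\begin{array}{l}
\text{if $p\succ q$, there is a transfer $U$ from $p$ to $q$, in a column $j>j_0$,}\\
\text{such that $X+\sigma-U$ is a table of the cube.}
\end{array}
\end{equation}
First, there is a column $j>j_0$, free in both rows, where the label of $p$ is at
least $1/2$ and that of $q$ is at most $1/2$. Indeed, if the word of $q$ is a
prefix of the word of $p$, take a position where it contains $1/2$. Otherwise,
take the first position where the words differ.

Next, $X+\sigma$ is high in both cells of $C$ in row $p$. The arc leaving $p$
increases its cell and has been applied, while the arc entering $p$ decreases its
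cell and has not been applied. In the same way, $X+\sigma$ is low in both cells of
$C$ in row $q$. So $X+\sigma$ is high at $(p,j)$ and low at $(q,j)$. The transfer
$U=[pj]+[jq]$ satisfies $\partial U=\partial\sigma$, which
proves~\eqref{eq:repair}.

\emph{Step 2: mountain climbing.} List the rows along $C$ as
$p_0,p_1,\dots,p_L=p_0$, where $p_0$ is the greatest for $\succ$. Let $p_h$ be the
least, so that $0<h<L$. Write $C=T_1+\dots+T_L$, where $T_r$ is the transfer from
$p_{r-1}$ to $p_r$. For a point $u=(s,t)$ of the grid
$\{0,\dots,h\}\times\{h,\dots,L\}$, let
\[
\sigma_u=T_{s+1}+\dots+T_t .
\]
The two \emph{ends} $(h,h)$ and $(0,L)$ give $0$ and $C$. The other points give
pairwise distinct segments, from $p_s$ to $p_t$. Color a point black if it is an
end or if $p_s\succ p_t$, and white otherwise. An edge of the grid is
\emph{mixed} if its endpoints have different colors.

The sides $s=0$ and $t=h$ of the grid are black, and the rest of its boundary is
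white. So the boundary has exactly two mixed edges, one at each end. Each unit
square has an even number of mixed sides; group them in pairs. An interior mixed
edge then has two partners, and a mixed edge of the boundary has one. Following
partners thus leads from one mixed edge of the boundary to the other. Take the
black endpoints of the edges met, and erase loops. We obtain a sequence of
distinct black points from $(h,h)$ to $(0,L)$, such that each has a white
neighbor and any two consecutive points lie in a common unit square.

\emph{Step 3: the segments are good.} Let $u$ be a point of the sequence other
than an end, and let $u^\circ=(s,t)$ be a white neighbor. The segment
$C-\sigma_{u^\circ}$ goes from $p_t$ to $p_s$, and $p_t\succ p_s$.
By~\eqref{eq:repair}, $X'-\sigma_{u^\circ}=Y+U$, where $Y\in\Omega$ and $U$ is a
transfer from $p_t$ to $p_s$ in a column $j>j_0$. In particular,
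$Y(e)\in\{X(e),X'(e)\}$ in the columns $1,\dots,j_0$. Since
$\sigma_{u^\circ}-\sigma_u$ is a transfer involving $p_s$ or $p_t$, the matrix
$X'-\sigma_u-Y$ is short. So $\sigma_u$ is good.

\emph{Step 4: the moves.} For each point $u$ of the sequence, let $Y_u$ be the
table given by~\eqref{eq:repair} for $\sigma_u$, with $Y_u=X$ and $Y_u=X'$ at the
two ends. Let $u,u'$ be consecutive points. Going through
\[
Y_u,\quad X+\sigma_u,\quad X+\sigma_{u'},\quad Y_{u'}
\]
takes at most four transfers in total, which involve at most four rows. So these
four matrices agree outside a submatrix with at most four rows and four columns,
and $\|Y_u-Y_{u'}\|_1\le8$. The constraints that define the cube are nested.
By Lemma~\ref{lm:connect} applied to them, $Y_u$ and $Y_{u'}$ are joined by at most
four moves that stay in the cube and in this submatrix. Hence
\[
|f(Y_u)-f(Y_{u'})|\le4\min\{\varphi_f(X+\sigma_u),\varphi_f(X+\sigma_{u'})\}.
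\]
As $L\ge3$, the two ends are not in a common unit square. We can therefore charge
each consecutive pair to one of its points that is not an end. Each point is
charged at most twice, and the lemma follows.
\end{proof}

\subsection{Upper Bound}

We are now in a position to prove Theorem~\ref{thm:weights}.

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Let $p$ be a log-concave distribution on at most $W+1$ integers. For any
function $g$,
\begin{equation}\label{eq:line}
\Var_p(g)\le W^2\sum_k\min\{p_k,p_{k+1}\}\,(g(k+1)-g(k))^2 ,
\end{equation}
where $k$ and $k+1$ range over the support. Indeed, by the Cauchy--Schwarz
inequality,
\[
\Var_p(g)=\sum_{r<s}p_rp_s(g(s)-g(r))^2
\le W\sum_k(g(k+1)-g(k))^2\sum_{r\le k}p_r\sum_{s>k}p_s .
\]
By log-concavity, $\sum_{r\le k}p_r\le Wp_k$ if $p_k\le p_{k+1}$, and
$\sum_{s>k}p_s\le Wp_{k+1}$ otherwise. This gives~\eqref{eq:line}.

Reveal the entries of a random table one at a time, column after column from left
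to right. For a cell $e$, let $\tau$ denote an assignment of the cells revealed
before $e$. Let $\Omega_{\tau,k}$ be the set of tables that agree with $\tau$ and
have $X(e)=k$. Let $z_{\tau,k}$ be its weight, $g_{\tau,k}$ the conditional mean
of $f$ on it, and $z$ the weight of $\Omega$. Conditioning on $\tau$ restricts
some weights to single points, which keeps them log-concave. By orthogonality of
martingale increments, Lemma~\ref{lm:star} and~\eqref{eq:line},
\begin{equation}\label{eq:martingale}
\Var_\pi(f)\le\frac{W^2}{z}\sum_e\sum_{\tau,k}
\min\{z_{\tau,k},z_{\tau,k+1}\}\,(g_{\tau,k+1}-g_{\tau,k})^2 .
\end{equation}

Fix $e$, $\tau$ and $k$ with $z_{\tau,k}z_{\tau,k+1}>0$. Let $\varphi_{\tau,k}$
be equal to $\varphi_f$ on the matrices $M$ that agree with $\tau$ and have
$M(e)\in\{k,k+1\}$, and to $0$ elsewhere. Let $\psi$ be the indicator of the
matrices $Y+U$ with $Y\in\Omega_{\tau,k}\cup\Omega_{\tau,k+1}$ and $U$ short.
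Since $\|U\|_1\le4$,
\[
\|\psi\|_w^2\le5n^3m^2\kappa^4\,(z_{\tau,k}+z_{\tau,k+1}).
\]
Take the coupling of Lemma~\ref{lm:segments} for the weights restricted by $\tau$.
Its cycle contains $e$ and avoids the earlier cells, so its leftmost column is
that of $e$. Hence $\psi(X'-\sigma)=1$ for each good segment $\sigma$. Also
$\varphi_f(X+\sigma)=\varphi_{\tau,k}(X+\sigma)$ for each segment. By
Lemmas~\ref{lm:climb} and~\ref{lm:segments},
\[
|g_{\tau,k+1}-g_{\tau,k}|\le\E|f(X')-f(X)|
\le\frac{8\,\|\varphi_{\tau,k}\|_w\|\psi\|_w}{\sqrt{z_{\tau,k}z_{\tau,k+1}}}.
\]
Since $\min\{x,y\}(x+y)\le2xy$ for $x,y>0$, this yields
\[
\min\{z_{\tau,k},z_{\tau,k+1}\}\,(g_{\tau,k+1}-g_{\tau,k})^2
\le640\,n^3m^2\kappa^4\,\|\varphi_{\tau,k}\|_w^2 .
\]
For a given $e$, a matrix is in the support of at most two functions
$\varphi_{\tau,k}$. So \eqref{eq:martingale} gives
\[
\Var_\pi(f)\le1280\,\kappa^4n^4m^3W^2\,\|\varphi_f\|_w^2/z .
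\]

It remains to bound $\|\varphi_f\|_w$. Fix two adjacent tables $Y,Y'$. Their move
lies in at most $n^2m^2$ submatrices of size $\min\{4,n\}\times\min\{4,m\}$. So
the pair appears in the definition of $\varphi_f(M)$ for at most $3^{16}n^2m^2$
matrices $M$. Each of them has $w(M)\le\kappa^{16}\min\{w(Y),w(Y')\}$. Therefore
$\|\varphi_f\|_w^2/z\le(3\kappa)^{16}n^2m^2D(f)$, which proves the inequality of
the theorem. The last statement follows because the Dirichlet form of the
Metropolis chain is $2D(f)/(n(n-1)m(m-1))$.
\end{proof}

\subsection{Mixing Time and Lower Bound}

Given two rows and two columns, a \emph{line} is a maximal set of tables that
agree outside the corresponding $2\times2$ submatrix. It consists of at most
$W+1$ tables, obtained from one another by repeating one basic move.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The chain is irreducible by Lemma~\ref{lm:connect}. The upper bound on $\trel$ is
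Theorem~\ref{thm:weights} with $\kappa=1$.

We now bound the negative eigenvalues. The chain $\MC$ is the average, over the
$2\times2$ submatrices, of the walk $P$ that tries each direction of the current
line with probability $1/2$. On a line with $\ell$ tables, where $f$ takes the
values $f_1,\dots,f_\ell$, we have
\[
\sum_rf_r\,(f+Pf)_r=f_1^2+f_\ell^2+\frac12\sum_{r<\ell}(f_r+f_{r+1})^2
\ge\frac1{2\ell^2}\sum_rf_r^2 ,
\]
because $|f_r|\le|f_1|+\sum_{s<\ell}|f_s+f_{s+1}|$. So every eigenvalue of $\MC$
is at least $-1+1/(2(W+1)^2)$. This gives aperiodicity and, by~\eqref{eq:mix}, the
bound on $\tmix$.

For the lower bound, let $e$ be a cell that attains $W$. For one of the two
functions $g(X)=\pm X(e)$, there are an integer median $k_0$ of $g$ and a table
$Y$ with $g(Y)\ge k_0+W/2$. Let $u_k=\pi(g\ge k_0+k)$. For integers $k\ge0$ and
$\ell\ge1$ with $u_{k+\ell}>0$, consider
\[
f=\min\{1,\max\{0,(g-k_0-k)/\ell\}\}.
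\]
It vanishes with probability at least $1/2$, so
$\Var_\pi(f)\ge\frac12\E f^2\ge\frac12u_{k+\ell}$. From any table, a step of $\MC$
lowers $g$ with probability at most $2/(nm)$, and then by one. Hence
$\mathcal E_\MC(f)\le2u_{k+1}/(nm\ell^2)$, and
\begin{equation}\label{eq:lower}
\trel(\MC)\ge\frac{nm\,\ell^2}{4}\cdot\frac{u_{k+\ell}}{u_{k+1}} .
\end{equation}
If $W<4nm$, the choice $k=0$, $\ell=1$ gives $\trel(\MC)\ge nm/4\ge W^2/(64nm)$.

Otherwise, let $\ell=\lfloor W/(4nm)\rfloor\ge W/(8nm)$. Let $X$ be a table with
$g(X)\ge k_0$. By integrality of flows, each entry of $(X+Y)/2$ can be rounded up
or down so as to give a table $X^*$. Then $g(X^*)\ge k_0+\lfloor W/4\rfloor$, and
each $X^*$ comes from at most $3^{nm}$ tables $X$. Hence
$u_{nm\ell}\ge3^{-nm}u_0$. So $u_{k+\ell}\ge u_k/3>0$ for some
$k\in\{0,\ell,\dots,(nm-1)\ell\}$, and \eqref{eq:lower} gives
$\trel(\MC)\ge nm\ell^2/12\ge W^2/(768nm)$.
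\end{proof}

\section{Faster Mixing with Large Moves}\label{sec:heat}

By Theorem~\ref{thm:main}, unit moves cannot avoid the factor $W^2$. For large
costs, moves of random amplitude are suggested in~\cite{CEH}, with reference to
Dyer and Greenhill~\cite{DyG}. We study this idea in the form given
in~\cite{DyG}. The \emph{heat-bath chain} $\HB$ picks two rows and two columns
uniformly, and moves to a uniform table of the corresponding line. In this
section, every set of tables carries the uniform distribution.

\begin{definition}
Let $\rho\ge1$. The constraints are \emph{$\rho$-monotone} if
$G\le B-A\le\rho G$ for some matrix $G$ over $\mathbb N$ that is nonincreasing
along each row and each column, after a permutation of the rows and of the
columns.
\end{definition}

Such constraints are nested. Global bounds are $1$-monotone, and so are maxima on
rows and columns combined with a global minimum. The experiments of~\cite{CEH} use
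$M(i,j)=\omu(i)\onu(j)/N>0$ and the bounds $A=\max\{1,\lfloor\lambda M\rfloor\}$
and $B=\lceil M/\lambda\rceil$. For $0<\lambda<1$, these are $2$-monotone: take
\[
G=\min\big\{\lceil(1/\lambda-\lambda)M\rceil,\ \lceil M/\lambda\rceil-1\big\},
\]
which is entrywise a nondecreasing function of $M$.

\begin{theorem}\label{thm:heat}
If the constraints are $\rho$-monotone, then
\[
\trel(\HB)=O\big(n^{12}m^{11}\rho^2\log^3(W+1)\big).
\]
The mixing time of $\HB$ satisfies the same bound multiplied by
$nm\log(W+1)+\log(1/\varepsilon)$.
\end{theorem}

The exponent of $\rho$ is optimal. Let $\rho$ be an integer, $n=m=3$ and $A=0$.
Let all sums be $\rho$, and let $B$ be $1$ on the diagonal and $\rho$ elsewhere.
These constraints are $\rho$-monotone and $W=\rho$. Every $2\times2$ submatrix
meets the diagonal, so each line has at most two tables and $\HB=\MC$. By
Theorem~\ref{thm:main}, $\trel(\HB)\ge\rho^2/6912$.

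The proof of Theorem~\ref{thm:heat} reveals the binary digits of the table,
starting from the least significant. It rests on the next two lemmas.

\begin{lemma}\label{lm:stable}
Let $\{X\mid\partial X=b,\ A\le X\le B\}$ and
$\{X\mid\partial X=b',\ A'\le X\le B'\}$ be two nonempty sets of tables, with
constraints that need not be nested. Their uniform distributions have a coupling
$(X,X')$ such that
\[
\|X-X'\|_\infty\le\|A-A'\|_1+\|B-B'\|_1+\tfrac12\|b-b'\|_1 .
\]
\end{lemma}

\begin{proof}
We go from the first set to the second by unit changes. First, we widen the bounds
to $\min\{A,A'\}$ and $\max\{B,B'\}$. Next, we change $b$ into $b'$ by
$\|b-b'\|_1/2$ steps of the form $\one_a-\one_t$, following the paths in a flow
decomposition of the difference between a table of the second set and a table of
the first. Last, we narrow the bounds to $A'$ and $B'$. All the intermediate sets
are nonempty. Since couplings can be composed, it suffices to couple each unit
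change at distance at most one. For a change of $b$, this is
Lemma~\ref{lm:path}.

Consider two sets that differ by one in the maximum of a cell $e$; the case of a
minimum is symmetric. Let $p$ and $p'$ be the distributions of this entry in the
smaller and in the larger set. If the sets are distinct, $p$ is $p'$ conditioned
on avoiding its largest value. Thus $p'$ stochastically dominates $p$. By
Lemma~\ref{lm:star}, $p'$ is log-concave, so $p_{k-1}/p'_k$ is nondecreasing on
the support of $p'$. Thus $p$ shifted by one dominates $p'$. The quantile coupling
therefore gives $X'(e)-X(e)\in\{0,1\}$. Given these two values, both matrices
follow conditional distributions of the larger set. We take them equal if
$X'(e)=X(e)$, and we use Lemma~\ref{lm:segments} otherwise.
\end{proof}

\begin{lemma}\label{lm:digit}
Assume that the constraints are nested. Let $R\ge1$, let $S$ be a set of cells of
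width at most $R$, and let $\Phi(X)=(X\bmod2,\ X|_S)$. For every $0<\delta\le1$
and every $f:\Omega\to\mathbb R$,
\[
\Var\big(\E[f\mid\Phi]\big)\le2\delta\Var(f)+O\big(n^{10}m^9R^2/\delta^2\big)\,D(f).
\]
\end{lemma}

\begin{proof}
Let $b$ be the common value of $\partial X$ on $\Omega$. On a level set of $\Phi$,
write $X=r+2Y$ with $r=X\bmod2$. Then $Y$ is uniform on a set of tables with
$\partial Y=(b-\partial r)/2$. Its entries are fixed on $S$, and its bounds are
$\lceil(A-r)/2\rceil$ and $\lfloor(B-r)/2\rfloor$ elsewhere. Between two level
sets, each bound changes by at most $(R+1)/2$, and $\partial Y$ changes by at most
$nm$ in the norm $\|\cdot\|_1$. By Lemma~\ref{lm:stable}, any two level sets have a
coupling with
\begin{equation}\label{eq:close}
\|X-X'\|_\infty\le1+2\big(nm(R+1)+nm/2\big)\le6nmR .
\end{equation}

Let $K=\lceil6n^2m^2R/\delta\rceil$. Draw an independent uniform offset $o(e)$
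modulo $K$ for each cell. Cut the interval $[A(e),B(e)]$ between $k$ and $k+1$
whenever $k\equiv o(e)\pmod K$ and $A(e)<k<B(e)-1$. In a free cell, each piece has
between $2$ and $K+2$ elements. The products of the pieces partition $\Omega$ into
\emph{boxes}, which are sets of tables with the same free cells as $\Omega$. Let
$P_o$ be the conditional expectation given the box, and let $P$ be the average of
$P_o$ over the offsets. We apply Theorem~\ref{thm:weights} in each box with at
least two tables. With norms in $L^2(\pi)$, convexity gives
\begin{equation}\label{eq:boxes}
\|f-Pf\|^2\le\E_o\|f-P_of\|^2\le O(n^6m^5K^2)\,D(f).
\end{equation}

Let $\Pi$ be the conditional expectation given $\Phi$. Two tables that
satisfy~\eqref{eq:close} are in different boxes with probability at most
$6n^2m^2R/K\le\delta$. So, for any function $g$,
\[
\max\Pi Pg-\min\Pi Pg\le\delta\,(\max g-\min g).
\]
It follows that, on functions of mean zero, the self-adjoint operator $\Pi P\Pi$
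has all its eigenvalues at most $\delta$. As $P$ is an average of orthogonal
projections, $P^2\le P$. So $P\Pi$, and hence its adjoint $\Pi P$, has norm at most
$\sqrt\delta$ on these functions. For $f$ of mean zero, we get
\[
\|\Pi f\|^2\le2\|\Pi Pf\|^2+2\|f-Pf\|^2\le2\delta\|f\|^2+2\|f-Pf\|^2,
\]
and \eqref{eq:boxes} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heat}]
Let $J=\lceil\log_2(W+1)\rceil$. For $0\le j\le J$, let
$S_j=\{e\mid G(e)\ge2^{j+1}-1\}$, and let $\Phi_j(X)$ record $X\bmod2^j$ and the
entries of $X$ outside $S_j$. Then $\Phi_0$ is constant, $\Phi_{j+1}$ determines
$\Phi_j$, and $\Phi_J$ determines the table.

On a level set of $\Phi_j$, the matrix $Y=\lfloor X/2^j\rfloor$ is uniform on a set
of tables. Its free cells are exactly those of $S_j$, because $2^{j+1}$
consecutive integers contain each residue modulo $2^j$ twice. Since $G$ is
monotone, these constraints are nested. For $Y$, the cells of
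$S=S_j\setminus S_{j+1}$ have width at most $4\rho$. On this level set, knowing
$\Phi_{j+1}$ is equivalent to knowing $(Y\bmod2,\ Y|_S)$.

Let $D_j(f)$ be the sum of $(f(X)-f(X'))^2/|\Omega|$ over the pairs of tables that
differ by $2^j$ times a basic move. We apply Lemma~\ref{lm:digit} with $R=4\rho$ and
$\delta=1/(4J)$ on each level set of $\Phi_j$, and we average. For $j<J$, this
gives
\[
\big\|\E[f\mid\Phi_{j+1}]-\E[f\mid\Phi_j]\big\|^2
\le\frac{\Var(f)}{2J}+O(n^{10}m^9\rho^2J^2)\,D_j(f).
\]
The left sides add up to $\Var(f)$. Therefore
\[
\Var(f)\le O(n^{10}m^9\rho^2J^2)\sum_{j<J}D_j(f).
\]

Each pair counted in $D_j(f)$ lies in a line $\Lambda$, and a table belongs to at
most two such pairs in $\Lambda$. If $f_\Lambda$ is the mean of $f$ on $\Lambda$,
these pairs contribute at most $4\sum_{X\in\Lambda}(f(X)-f_\Lambda)^2/|\Omega|$.
Summing over the $2\times2$ submatrices and their lines gives
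\[
D_j(f)\le4\binom n2\binom m2\mathcal E_\HB(f)\le n^2m^2\,\mathcal E_\HB(f).
\]
This proves the bound on $\trel(\HB)$. Finally, $\HB$ is an average of orthogonal
projections, so it has no negative eigenvalue and \eqref{eq:mix} applies.
\end{proof}

\section{Conclusion}

Under nested constraints, the shuffling chain of~\cite{CEH} produces an almost
uniform cost matrix after a number of steps that is polynomial in the dimensions
and in the range of the costs. Its relaxation time is quadratic in this range on
every instance, up to factors that only depend on the dimensions. For global or
proportional bounds, the heat-bath chain mixes in time polynomial in the binary
size of the instance.

The exponents of $n$ and $m$ are far above the mixing times of order
$nm\log^3(nm)$ observed in~\cite{CEH}, so our bounds are not yet practical stopping
rules. Reducing them is a natural next step. It also remains to determine exactly
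which patterns of fixed cells allow polynomial mixing for all sums.

\appendix
\section{Notation}

The main symbols are collected in Table~\ref{tab:notation}.

\begin{table}[h]
\centering
\begin{tabular}{rl}
\toprule
Symbol & Meaning\\
\midrule
$\Omega$ & Tables with sums $\omu,\onu$ and entries between $A$ and $B$\\
$W$ & Largest range of an entry over $\Omega$\\
$\MC$, $\HB$ & Chain with unit moves, heat-bath chain\\
$w$, $\kappa$ & Weight of a matrix, bound on ratios of consecutive cell weights\\
$D(f)$ & Weighted sum of squared differences over adjacent tables\\
$\partial X$ & Row sums and opposites of the column sums of $X$\\
$Z(b)$, $\pi_b$ & Total weight of, and distribution on, $\{X\mid\partial X=b\}$\\
$C$, $\sigma$ & A cycle and one of its segments\\
$\varphi_f(M)$ & Largest variation of $f$ along a basic move close to $M$\\
$\rho$ & Factor within which the widths are monotone\\
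\bottomrule
\end{tabular}
\caption{Main symbols.}\label{tab:notation}
\end{table}

\end{document}
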